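# ON ASYMPTOTICALLY OPTIMAL DETECTION OF POISSON JUMPS IN AN UNKNOWN STATIONARY BACKGROUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The best jump detector for a data set depends on the trend, the noise, and the frequency and sizes of the jumps. None of these is known in practice. We show that a long, equally spaced record can replace this knowledge, provided that the jumps form a compound Poisson process of fixed rate, independent of the background (trend plus noise). We construct one detector that asymptotically attains the smallest risk per observation among all detectors unaffected by adding a constant to the data. It does so for every strictly stationary background and every jump law. No smoothness, mixing, moment or minimum jump size condition is imposed. For a bounded deterministic trend, with independent errors that have a common density up to a scale bounded above and below, a variant matches every fixed-window detector, including local polynomial detectors of every order. We also show that such optimality becomes impossible if the background's standard deviation may grow like $(\log n)^{3/2}$. No convergence rate or efficient algorithm is claimed.

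## KEYWORDS

Compound Poisson process; Discontinuities; Empirical Bayes; Identifiability; Level shifts; Local polynomial smoothing; Order selection.

2020 Mathematics Subject Classification: 62G08, 62C12, 62M10

## 1 INTRODUCTION

Many records, such as price indices and instrument readings, contain lasting changes of level on top of a fluctuating trend and noise. A steep stretch of trend can resemble a jump, and noise can hide one. A jump detector has to balance these two sources of error, and the right balance differs from one application to another.

Most detectors compare fits on the two sides of a point (e.g., Müller 1992, Loader 1996, Qiu and Yandell 1998). Spokoiny (1998) chooses the window adaptively, and Gijbels and Goderniaux (2004) choose it by the bootstrap. Wu and Zhou (2019) allow dependent errors and a growing number of jumps. These methods rely on smoothness of the trend. Pein and Shah (2021) justify tuning by cross-validation for a piecewise constant mean with independent errors. Goswami *et al.* (2022) compare detectors empirically by injecting artificial anomalies.

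Optimal procedures can be derived when the jumps are random. The Bayes and empirical Bayes treatments of Chernoff and Zacks (1964), Yao (1984), and Chen and Tiao (1990) use parametric models. For a random walk plus a stationary sequence, long differences identify the variance of the steps (Cochrane 1988). Bonhomme and Robin (2010) recover the whole step distribution under a linear independent factor structure. In information theory, an unknown stationary source can be denoised optimally when the corrupting channel is known (Weissman *et al.* 2005). This fails in general when the channel is also unknown (Gemelos *et al.* 2006).

Zhang, Su and Qiu (2009) ask which order of local polynomial should be used in a given application. Their guidelines depend on the unknown curvature of the trend and on the noise level. Behind their question lies a larger one: can the data reveal the best of all detectors? We answer it for long records in which jumps arrive as a compound Poisson process of fixed rate, independently of the background. Our conclusions are as follows.

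(i) The rate and the size distribution of the jumps can be estimated consistently whenever the background is bounded in probability.

(ii) For every stationary background, the posterior expected number of jumps at each position can be estimated consistently, on average over positions. A single detector therefore attains the asymptotic Bayes risk among detectors that ignore the overall level. This is the main result, Theorem 3.

(iii) For bounded deterministic trends, with errors as in Assumption C below, the loss of any fixed-window detector can be estimated, and one detector does asymptotically as well as each of them.

(iv) Conclusions (i) and (ii) fail if the background may have size $(\log n)^{3/2}$.

To our knowledge, no earlier result gives (i) or (ii) with both the stationary background and the jump law unrestricted.

Section 2 describes the procedure, and Section 3 states its properties. Section 4 treats order and bandwidth selection for deterministic trends. Section 5 discusses limitations. Proofs are in the Appendix.

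## 2 Jump Detection by Estimated Posterior Intensity

We observe

$$Y_t=Z_t+\sum_{j=1}^{J}d_jI(t\ge s_j),\qquad t=0,1,\ldots,n, \tag{2.1}$$

with $n\ge3$. The jump positions are $s_j\in\{1,\ldots,n\}$ and the magnitudes are $d_j$. We call $Z$ the background. In regression notation, $Z_t=g(t)+\sigma(t)\varepsilon_t$.

**Assumption A:** *The pairs $(s_j,d_j)$ form a Poisson process, independent of $Z$, whose intensity is counting measure times $\rho$. Here $\rho$ is a finite measure on $\mathbb R$ that does not depend on $n$, and $\rho(\{0\})=0$.*

Let $N_t$ be the number of jumps at $t$, and let $\xi_t$ be the sum of their magnitudes. Then $N_t$ is Poisson with mean $\lambda=\rho(\mathbb R)$, and

$$Ee^{iu\xi_t}=e^{\psi_\rho(u)},\qquad \psi_\rho(u)=\int(e^{iua}-1)\rho(da).$$

Write $(\nabla z)_t=z_t-z_{t-1}$ and $V=\nabla Y=\nabla Z+\xi$. A *detector* is a measurable, possibly randomized, map from $V$ to subsets of $\{1,\ldots,n\}$. Thus detectors are exactly the procedures unaffected by adding a constant to the data.

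Fix an integer tolerance $r\ge0$ and a cost $\kappa>0$. The loss of reporting a set $S$ is

$$L(S)=|S|+\kappa\sum_{t=1}^nN_t\,I(\operatorname{dist}(t,S)>r), \tag{2.2}$$

where $\operatorname{dist}(t,\emptyset)=\infty$. When $\kappa=2$ and the jumps are more than $2r$ apart, $L(S)-J$ counts missed jumps plus superfluous reports. It then vanishes exactly when $|S|=J$ and $S$ is within Hausdorff distance $r$ of the true set.

Let $\gamma_t=E(N_t\mid V_1,\ldots,V_n)$. The posterior expected loss $\bar L(S)$ is (2.2) with $\gamma_t$ in place of $N_t$. The smallest risk of any detector is therefore

$$R_n^*=E\min_S\bar L(S).$$

Both $\gamma$ and $R_n^*$ depend on $\rho$ and on the whole law of $Z$. We shall estimate $\rho$ first and then $\gamma$.

**Two distances.** Extend each $v\in\mathbb R^n$ periodically to $\mathbb Z$. Let $P_v$ be the stationary law of $(v_{\tau+k})_{k\in\mathbb Z}$, with $\tau$ uniform on $\{1,\ldots,n\}$. Let $Q_\rho$ be the law of an i.i.d. sequence with characteristic function $e^{\psi_\rho}$. Convolution is denoted by $*$. For stationary laws $P,P'$, put

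$$\Delta(P,P')=\sum_{k=1}^\infty2^{-k}\int_{\mathbb R^k}|\phi_{P,k}(\theta)-\phi_{P',k}(\theta)|\,\mathrm N_k(d\theta),$$

where $\phi_{P,k}$ is the characteristic function of $k$ consecutive coordinates and $\mathrm N_k$ is the standard normal law. For finite measures on $\mathbb R$, put

$$\delta(\rho,\rho')=\sup\Big\{\Big|\int h\,d(\rho-\rho')\Big|:\ h(0)=0,\ |h|\le1,\ h\text{ is 1-Lipschitz}\Big\}.$$

This pseudometric ignores mass at zero.

A pair $(z,\rho')$, with $z=(z_0,\ldots,z_n)$, has *level* $A$ if $\rho'(\mathbb R)\le A$ and at least half of $z_1,\ldots,z_n$ lie in $[-A,A]$. Let $\mathcal F_n(A)$ be the set of measures $\rho'$ that occur in a level $A$ pair satisfying

$$\Delta(P_V,\ P_{\nabla z}*Q_{\rho'})<1/\log n. \tag{2.3}$$

**Window functions.** A function of $w\in\mathbb R^{\mathbb Z}$ has *size at most $q$* if it depends only on the coordinates $|k|\le q$, is bounded by $q$, and is $q$-Lipschitz in each coordinate. Fix a countable vector space over $\mathbb Q$ of functions of finite size. We require that it approximate uniformly every compactly supported continuous function of $(w_{-k},\ldots,w_k)$, for every $k$. List its members as $G_1=0,G_2,\ldots$, repeating the zero function as needed so that $G_j$ has size at most $j$.

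Put $W_t=(V_{t+k})_{k\in\mathbb Z}$, $\langle x,y\rangle=n^{-1}\sum_{t=1}^n x_ty_t$, and $\|x\|^2=\langle x,x\rangle$. In these expressions a function $G$ stands for the vector $(G(W_t))_{t=1}^n$. With $e_0$ the unit vector at coordinate zero, define

$$\Lambda_{\rho'}(G)=\frac1n\sum_{t=1}^n\int\{G(W_t+ae_0)-G(W_t)\}\,\rho'(da). \tag{2.4}$$

This measures the response of $G$ to one artificial jump inserted in the observed data.

<u>Jump Detection Procedure</u>

- **Step 1:** Let $\widehat A$ be the largest integer $A\in[1,\log n]$ for which $\mathcal F_n(A)$ has $\delta$-diameter at most $1/A$. The empty set has diameter zero, and $\widehat A=1$ if no integer qualifies. Choose $\widehat\rho\in\mathcal F_n(\widehat A)$ whose mass $\widehat\lambda$ is within $1/n$ of the infimum over that set. Put $\widehat\rho=0$ if the set is empty.

- **Step 2:** Let $\widehat G$ minimize $\|G\|^2-2\Lambda_{\widehat\rho}(G)$ over the convex hull $\mathcal C$ of $\{G_j:j\le\widehat A^{1/2}\}$. Put
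$$\widehat\gamma_t=\widehat\lambda+\widehat G(W_t).$$

- **Step 3:** Let $\widehat L(S)$ be (2.2) with $\widehat\gamma_t$ in place of $N_t$. Report a minimizer $\widehat S$ of $\widehat L$.

The inequality (2.3) is strict. Hence the diameters and infima in Step 1 can be taken over rational $z$ and over measures with finitely many rational atoms and rational weights. All choices can therefore be made measurably.

Choosing the smallest mass compatible with the data follows the one-sided inference of Donoho (1988). Step 2 adapts to jumps the idea of learning a posterior mean from corrupted observations alone (Robbins 1956, Raphan and Simoncelli 2011). Those methods take the corrupting mechanism as known. The main difficulty here is to learn it.

## 3 Statistical Properties of Jump Detection by $\widehat\gamma$

The first theorem explains why no smoothness is needed. Jumps accumulate, whereas a stationary background does not, and this difference determines their entire distribution. Throughout, stationary means strictly stationary.

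**Theorem 1.** *Let $Z$ and $Z'$ be stationary real sequences. Let $\xi$ and $\xi'$ be i.i.d. sequences, independent of $Z$ and $Z'$ respectively, whose characteristic functions have no zeros. If $\nabla Z+\xi$ and $\nabla Z'+\xi'$ have the same law, then $\xi_1$ and $\xi_1'$ have the same law.*

*The conclusion still holds if the law of $\nabla Z'$ is replaced by its mixture with any other stationary law, provided that it keeps positive weight.*

For estimation we need less than stationarity. In the next assumption the background may depend on $n$.

**Assumption B:** *$Z_t=\widetilde Z_t+m_t$, where $m$ is deterministic, $\sum_{t=1}^n|m_t-m_{t-1}|=o(n/\log n)$, and*

$$\lim_{A\to\infty}\sup_n\frac1n\sum_{t=1}^nP(|\widetilde Z_t|>A)=0.$$

Every fixed stationary sequence and every bounded sequence satisfies Assumption B.

**Theorem 2.** *Under Assumptions A and B, $\widehat A\to\infty$ and $\widehat\lambda\to\lambda$ in probability, and*

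$$P\{\delta(\widehat\rho,\rho)\le1/\widehat A\}\to1.$$

*In particular, $\widehat\rho$ converges weakly to $\rho$ in probability.*

The observable error bound $1/\widehat A$ matters as much as consistency. It tells Step 2 how rich a class of functions it may use.

**Theorem 3.** *Let Assumption A hold, and let $Z$ be any stationary sequence whose law does not depend on $n$. Then*

$$\frac1n\sum_{t=1}^n(\widehat\gamma_t-\gamma_t)^2=o_P(1), \tag{3.1}$$

$$\max_S|\widehat L(S)-\bar L(S)|=o_P(n), \tag{3.2}$$

$$EL(\widehat S)=R_n^*+o(n). \tag{3.3}$$

*Moreover, given any countable collection of detectors, reporting the output with the smallest $\widehat L$ has risk at most $\inf_DEL(D)+o(n)$.*

The background may have long memory, no mean, or periodic components with random phase. It need not be ergodic. It may even switch abruptly between levels, in which case $\widehat S$ separates these switches from the jumps asymptotically as well as any detector can. The competitors in (3.3) include procedures that use the whole record and know both unknown laws.

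The next theorem shows that the boundedness in Assumption B cannot be relaxed far. It also shows that (3.3) cannot hold uniformly over stationary backgrounds.

**Theorem 4.** *For each $n$ there is a stationary background, with mean zero and standard deviation at most $C(\log n)^{3/2}$ for an absolute constant $C$, that has the following properties.*

*(i) For any $0<\lambda_1<\lambda_2$, there are measures $\rho_1,\rho_2$ with these masses, not depending on $n$, under which $(Y_0,\ldots,Y_n)$ has the same law.*

*(ii) For suitable $\lambda_1,\lambda_2$ depending only on $\kappa$ and $r$, every detector $D$ satisfies*

$$EL(D)-R_n^*\ge \frac{n}{16(2r+1)}$$

*under at least one of $\rho_1,\rho_2$.*

## 4 Order and Bandwidth Selection

We now return to a deterministic regression curve.

**Assumption C:** *$Z_t=g_t+m_t+\sigma_t\varepsilon_t$, with $m$ as in Assumption B. The deterministic sequences $g$ and $\sigma$ may depend on $n$, and satisfy $|g_t|\le B$ and $1/B\le\sigma_t\le B$ for some constant $B$. The errors are i.i.d. with a fixed density.*

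Neither $B$ nor the density is known. A *window detector* has a fixed integer $K$ and a fixed Borel indicator $F$ of the coordinates $|k|\le K$. For $K<t\le n-K$, it reports $t$ exactly when $F(W_t)=1$.

For example, take the statistic $M_p$ of Zhang, Su and Qiu (2009), which is the difference of two one-sided local polynomial fits of order $p$. Report the local maxima of $|M_p|$ that exceed a fixed threshold. This is a window detector for every order, every kernel, and every bandwidth spanning a fixed number of observations.

A finite list of window detectors can be compared through $\widehat L$. To compete with all of them at once, we use the following variant. Let $F_j$ be $G_j$ truncated to $[0,1]$, let $T$ be the shift, and put

$$H_j(w)=\prod_{|k|\le r}\{1-F_j(T^kw)\}.$$

<u>Selection Procedure</u>

- **Step 1:** Compute $\widehat A$, $\widehat\rho$ and $\widehat\lambda$ as in Section 2.

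- **Step 2:** Among $j\le\widehat A^{1/2}$, choose $j^*$ to minimize
$$\langle F_j,1\rangle+\kappa\{\widehat\lambda\langle H_j,1\rangle+\Lambda_{\widehat\rho}(H_j)\}. \tag{4.1}$$

- **Step 3:** Form $\widetilde S$ by including each $t$ independently with probability $F_{j^*}(W_t)$.

**Theorem 5.** *Under Assumptions A and C, every window detector $D$ satisfies*

$$\widehat L(D)-L(D)=o_P(n), \tag{4.2}$$

$$EL(\widetilde S)\le EL(D)+o(n). \tag{4.3}$$

By (4.2), minimizing $\widehat L$ over a fixed finite grid of orders, bandwidths and thresholds gives a realized loss within $o_P(n)$ of the best on that grid. The curvature of the trend never has to be assessed.

## 5 Concluding Remarks

When jumps arrive as an independent compound Poisson process in a stationary background, a long record contains enough information to find the best detector. Smoothness of the trend affects how small the optimal risk is, but it is not needed to attain that risk.

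The results have limitations. The expected number of jumps is proportional to $n$, so they say nothing about a fixed number of jumps on an increasingly fine grid. Independence excludes slope changes that are triggered by the jumps, and Assumption B excludes a trend that keeps growing linearly in $t$. Step 1 is a large nonconvex search, and we have not studied it numerically.

Two questions remain open. One is the rate of convergence under additional conditions. The other is the exact growth of the background that can be tolerated. The example in Theorem 4 uses heavy-tailed magnitudes, so the answer may be different for bounded ones.

## APPENDIX

### A Proof of Theorem 1

Write the two characteristic functions as $e^{\psi}$ and $e^{\psi'}$, with $\psi,\psi'$ continuous and zero at the origin. Put $\chi=\psi'-\psi$.

For a stationary sequence $U$ and a real vector $c=(c_0,\ldots,c_k)$, let

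$$X_\ell=\sum_{t=1}^{\ell}\sum_{j=0}^kc_jU_{t+j},\qquad \Gamma_c(\ell)=Ee^{iX_\ell}.$$

Stationarity gives $Ee^{i(X_\ell-X_{\ell'})}=\Gamma_c(\ell-\ell')$ for $\ell\ge\ell'$. Thus $\Gamma_c$, extended by conjugation, is positive definite. By Herglotz's theorem, its Cesàro limit $\bar\Gamma_c$ exists and equals the mass of its spectral measure at zero. In particular, $\bar\Gamma_c$ is nonnegative and linear in the law of $U$.

We first prove the following claim.

*If $U=\nabla Z$ with $Z$ stationary, then for every real $u$ there is a vector $c$ with $\sum_jc_j=u$ and $\bar\Gamma_c>0$.*

Let $T$ be the unitary shift on the complex $L^2$ space of the law of $Z$, with inner product $(\cdot,\cdot)$. Let $\Pi$ be the projection onto invariant functions. With $f_c=\exp(i\sum_jc_jZ_j)$, we have $\Gamma_c(\ell)=(T^\ell f_c,f_c)$. The mean ergodic theorem gives $\bar\Gamma_c=E|\Pi f_c|^2$.

Choose an integer $q$ so large that $Ee^{iuZ_0/q}\ne0$. Then $\Phi=\Pi e^{iuZ_0/q}$ is not the zero function. The averages

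$$\Phi_k=\frac1{k+1}\sum_{j=0}^ke^{iuZ_j/q}$$

are bounded by one and converge to $\Phi$ in $L^2$. Hence $\Pi(\Phi_k^q)\to\Phi^q\ne0$, so $\Pi(\Phi_k^q)\ne0$ for some $k$. Expanding the power expresses $\Phi_k^q$ as an average of functions $f_c$ with $\sum_jc_j=u$. At least one of them has $\Pi f_c\ne0$, which proves the claim. By nonnegativity and linearity, the claim also holds for the mixtures allowed in the theorem.

Now let $\Gamma_c$ and $\Gamma_c'$ belong to the increments of the two backgrounds. Suppose that $\sum_jc_j=u$, and put $b_s=c_0+\cdots+c_{s-1}$. For $\ell\ge k$, the successive coefficients of $U$ in $X_\ell$ are

$$b_1,\ldots,b_k,\ \underbrace{u,\ldots,u}_{\ell-k},\ u-b_1,\ldots,u-b_k.$$

Equating the characteristic functions of the two observed sequences at these coefficients gives

$$\Gamma_c(\ell)=C_c\,e^{\ell\chi(u)}\,\Gamma_c'(\ell),\qquad \ell\ge k, \tag{A.1}$$

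where $C_c\ne0$ does not depend on $\ell$.

Choose $c$ with $\bar\Gamma_c'>0$. Then $\Gamma_c'(\ell)$ does not tend to zero, while $|\Gamma_c|\le1$. So (A.1) forces $\operatorname{Re}\chi(u)\le0$. Choosing instead a vector with $\bar\Gamma_c>0$ gives the reverse inequality. Thus $|e^{\chi(u)}|=1$.

Return to the first choice of $c$. By (A.1), the Cesàro limit of $e^{-\ell\chi(u)}(T^\ell f_c,f_c)$ is $C_c\bar\Gamma_c'\ne0$. Apply the mean ergodic theorem to the unitary operator $e^{-\chi(u)}T$. It follows that $e^{\chi(u)}$ is an eigenvalue of $T$.

A unitary operator on a separable Hilbert space has at most countably many eigenvalues. The continuous function $e^\chi$ on $\mathbb R$ therefore has countable range and is constant. Its value at zero is one, so the two characteristic functions coincide. ∎

### B Proof of Theorem 2

For stationary laws, convergence in $\Delta$ is equivalent to weak convergence. One direction is dominated convergence. For the other, Fourier inversion shows that the $k$-dimensional marginals, convolved with $\mathrm N_k$, have pointwise convergent densities. Scheffé's lemma then gives pointwise convergence of the characteristic functions, and Lévy's theorem applies.

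**The true measure satisfies (2.3).** Condition on $Z$. For $k\le n$, the quantity $\phi_{P_V,k}(\theta)$ has mean $\phi_{P_{\nabla Z}*Q_\rho,k}(\theta)$. It is an average of $n$ terms of modulus one, each independent of all but at most $2k-1$ of the terms. Its expected absolute deviation is thus at most $2\sqrt{k/n}$. For $k>n$ this bound on the difference is trivial. Hence

$$E\Delta(P_V,P_{\nabla Z}*Q_\rho)\le3/\sqrt n.$$

Let $v_n$ be the total variation of $m$. Approximate $m$ within one by a step function $m^\circ$, starting a new step whenever $m$ has moved by more than one. There are at most $v_n$ changes. Put $Z^\circ=Z-m^\circ$. This sequence satisfies the tightness condition of Assumption B, and $\nabla Z^\circ$ differs from $\nabla Z$ in at most $v_n$ places.

Replacing $Z$ by $Z^\circ$ changes the distance above by at most $\sum_k2^{-k}\,2kv_n/n=4v_n/n$. Therefore the event

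$$\Omega_n=\{\Delta(P_V,P_{\nabla Z^\circ}*Q_\rho)<1/\log n\}$$

has probability tending to one.

Fix $\epsilon>0$. For $k\ge1$, choose $A_k$ with $\sup_nn^{-1}\sum_tP(|Z_t^\circ|>A_k)\le\epsilon4^{-k}$. Let $\mathcal K_n$ consist of the vectors $z$ such that, for every $k$, at most $2^{-k}n$ of $z_1,\ldots,z_n$ exceed $A_k$ in modulus. Markov's inequality gives $P(Z^\circ\in\mathcal K_n)\ge1-\epsilon$.

**Every candidate of fixed level is close to the truth.** Fix $A$. Consider $z\in\mathcal K_n$ and level $A$ pairs $(z',\rho')$ such that

$$\Delta(P_{\nabla z}*Q_\rho,\ P_{\nabla z'}*Q_{\rho'})<2/\log n. \tag{B.1}$$

We claim that the supremum of $\delta(\rho',\rho)$ over these choices tends to zero. Suppose not, and take a sequence of choices along which $\delta(\rho',\rho)$ is bounded away from zero. We pass to subsequences without further comment.

The definition of $\mathcal K_n$ makes the laws $P_{(z_1,\ldots,z_n)}$ tight. They converge to the law of a stationary real sequence $Z^*$. Periodic extension affects only one increment in $n$, so $P_{\nabla z}$ converges to the law of $\nabla Z^*$. By (B.1), $P_{\nabla z'}*Q_{\rho'}$ converges to the law of $\nabla Z^*+\xi$.

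Let $U_0'$ and $\xi_0'$ be independent coordinates drawn from $P_{\nabla z'}$ and $Q_{\rho'}$. Their sum is tight. Considering the events of no jump and of exactly one jump gives

$$P(|U_0'+\xi_0'|>x)\ge e^{-A}P(|U_0'|>x),$$

$$P(|\xi_0'|>x)\ge e^{-A}\rho'(\{|a|>x\}).$$

The first inequality shows that $U_0'$ is tight, and hence so is $\xi_0'$. The second then shows that the measures $\rho'$ are tight. We may assume that they converge weakly to a finite measure $\rho^*$.

Next, apply a common uniform cyclic shift to $(z_1',\ldots,z_n')$ and $\nabla z'$. The resulting laws are tight on $([-\infty,\infty]\times\mathbb R)^{\mathbb Z}$. Let $(Z'',U'')$ be a limit. It is stationary, and $P(|Z_0''|\le A)\ge1/2$. The relation

$$Z_k''=Z_{k-1}''+U_k''$$

defines a closed set, which has probability at least $1-1/n$ before the limit. It therefore holds almost surely for every $k$.

Consequently, the event that $Z_0''$ is finite is almost surely shift invariant and has probability at least $1/2$. Conditionally on it, $U''$ is the increment sequence of a stationary real sequence. So the law of $U''$ is a mixture of the kind allowed in Theorem 1. Its convolution with $Q_{\rho^*}$ is the law of $\nabla Z^*+\xi$.

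Theorem 1 and continuity now give $\psi_{\rho^*}=\psi_\rho$. Thus $\rho^*-\rho$ has constant Fourier transform and is concentrated at zero, so $\delta(\rho^*,\rho)=0$. Weak convergence implies convergence in the bounded Lipschitz metric. Hence $\delta(\rho',\rho)\to0$, a contradiction.

**Conclusion.** Work on the event $\Omega_n\cap\{Z^\circ\in\mathcal K_n\}$. Every member of $\mathcal F_n(A)$ satisfies (B.1) with $z=Z^\circ$. For each fixed integer $A$, the diameter of $\mathcal F_n(A)$ is therefore at most $1/A$ for all large $n$. So $\widehat A\to\infty$ uniformly on this event.

Once $\widehat A\ge\max(\lambda,A_1)$, the pair $(Z^\circ,\rho)$ shows that $\rho\in\mathcal F_n(\widehat A)$. It follows that

$$\delta(\widehat\rho,\rho)\le1/\widehat A,\qquad \widehat\lambda\le\lambda+1/n.$$

For each $M\ge1$ we also have

$$\widehat\lambda\ge\int\min(1,M|a|)\,\widehat\rho(da)\ge\int\min(1,M|a|)\,\rho(da)-M/\widehat A.$$

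The last integral tends to $\lambda$ as $M\to\infty$, since $\rho(\{0\})=0$. Hence $\widehat\lambda\to\lambda$ on the event. Weak convergence follows by writing a bounded Lipschitz function $h$ as $\{h-h(0)\}+h(0)$. The event has probability at least $1-\epsilon-o(1)$, and $\epsilon$ was arbitrary. ∎

### C Proof of Theorem 3

**Lemma C.1.** *Let Assumptions A and B hold. Let $G_j'$ be fixed functions of size at most $Cj$, for some constant $C$. Then*

$$\max_{j\le\widehat A^{1/2}}\big|\Lambda_{\widehat\rho}(G_j')-\langle N-\lambda,G_j'\rangle\big|=o_P(1).$$

*Proof.* As a function of $a$, the integrand in (2.4) vanishes at zero, is bounded by $2Cj$, and is $Cj$-Lipschitz. By Theorem 2, with probability tending to one,

$$\max_{j\le\widehat A^{1/2}}|\Lambda_{\widehat\rho}(G_j')-\Lambda_\rho(G_j')|\le2C\widehat A^{-1/2},$$

and the right side is $o_P(1)$.

For a Poisson process $\mathcal P$ with intensity $\mu$, Mecke's formula states that

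$$E\sum_{x\in\mathcal P}h(x,\mathcal P)=\int Eh(x,\mathcal P+x)\,\mu(dx),$$

where $\mathcal P+x$ has one additional point at $x$ (Last and Penrose 2017, Theorem 4.1). It applies to bounded $h$ when $\mu$ is finite.

For large $n$ and $j\le\sqrt{\log n}$, the window of $G_j'$ is shorter than $n$. The formula shows that

$$\zeta_t=(N_t-\lambda)G_j'(W_t)-\int\{G_j'(W_t+ae_0)-G_j'(W_t)\}\rho(da)$$

has mean zero given $Z$. Its conditional second moment is $O(j^2)$. Given $Z$, terms at cyclic distance greater than $2Cj$ are independent. Therefore $E(n^{-1}\sum_t\zeta_t)^2=O(j^3/n)$. The sum of these bounds over $j\le\sqrt{\log n}$ tends to zero. ∎

We draw two consequences, still using only Assumptions A and B. By the lemma and linearity,

$$\eta_n=\sup_{G\in\mathcal C}|\Lambda_{\widehat\rho}(G)-\langle N-\lambda,G\rangle|=o_P(1).$$

Put $R=N-\lambda-\widehat G$. The definition of $\widehat G$ gives $\|R\|^2\le\|N-\lambda-G\|^2+4\eta_n$ for all $G\in\mathcal C$. Each fixed $G_j$ lies in $\mathcal C$ with probability tending to one, and $\widehat\lambda\to\lambda$. Hence

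$$\|N-\widehat\gamma\|^2\le\|N-\lambda-G_j\|^2+o_P(1)\quad\text{for each fixed }j. \tag{C.1}$$

The first-order condition for the minimum gives $\langle R,G-\widehat G\rangle\le2\eta_n$ for $G\in\mathcal C$. Also $\langle R,\widehat G\rangle\le\|N-\lambda\|^2/4$. For a fixed positive integer $M$, both $MG_j$ and $-MG_j$ occur in our list. Thus, with probability tending to one,

$$M|\langle R,G_j\rangle|\le\|N-\lambda\|^2/4+2\eta_n.$$

The right side converges in probability to $\lambda/4$, and $M$ is arbitrary. Therefore

$$\langle N-\widehat\gamma,G_j\rangle=o_P(1)\quad\text{for each fixed }j. \tag{C.2}$$

Now let $Z$ be stationary. Extend the background and the jumps to all integer times, and let $V^\infty$ be the resulting increment sequence. Put

$$v=E\{N_0-E(N_0\mid V^\infty)\}^2.$$

The functions $G_j$ are dense in $L^2$ of the law of $V^\infty$. Given $\epsilon>0$, choose $j$ with $E\{N_0-\lambda-G_j(V^\infty)\}^2\le v+\epsilon$. Only boundedly many windows of $G_j$ wrap around the ends of the record, so

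$$E\|N-\lambda-G_j\|^2\le v+\epsilon+o(1).$$

Conditioning on fewer increments cannot reduce the error, so $E\|N-\gamma\|^2\ge v$. Orthogonality of conditional expectation now gives

$$E\|\lambda+G_j-\gamma\|^2\le\epsilon+o(1).$$

Let $B_n=\{\|\widehat\gamma\|\le C_0\}$, where $C_0=2\sqrt{\lambda+\lambda^2}+1$. By (C.1) with $G_1=0$, we have $P(B_n)\to1$. Both $B_n$ and $\widehat\gamma$ are determined by $V$. Using orthogonality on $B_n$,

$$E\big[I_{B_n}\|\widehat\gamma-\gamma\|^2\big]=E\big[I_{B_n}\|\lambda+G_j-\gamma\|^2\big]+E\big[I_{B_n}\{\|N-\widehat\gamma\|^2-\|N-\lambda-G_j\|^2\}\big].$$

The positive part of the last integrand tends to zero in probability by (C.1). It is at most $2C_0^2+2\|N\|^2$, which is uniformly integrable. So the left side has upper limit at most $\epsilon$. This proves (3.1).

For every $S$, the Cauchy–Schwarz inequality gives $|\widehat L(S)-\bar L(S)|\le\kappa n\|\widehat\gamma-\gamma\|$, which is (3.2). Consequently,

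$$0\le\frac{\bar L(\widehat S)-\min_S\bar L(S)}n\le\min\{2\kappa\|\widehat\gamma-\gamma\|,\ 1+\kappa\|\gamma\|\}.$$

The first bound tends to zero in probability, and the second is bounded in $L^2$. Taking expectations proves (3.3). The last assertion follows in the same way, with both minimizations restricted to the outputs of the given detectors. ∎

### D Proof of Theorem 4

The construction borrows the binary tree of noise variables used for private counting by Dwork *et al.* (2010) and Chan *et al.* (2011).

Let $\eta_{j,l}$ be i.i.d. with density proportional to $\{\sin(x/4)/x\}^4$. They have mean zero and finite variance, and their characteristic function $\varphi$ vanishes outside $[-1,1]$. Put $K=\lceil\log_2(n+1)\rceil$. With $\tau$ independent and uniform on $\{0,\ldots,2^K-1\}$, define

$$Z_t=2(K+1)\sum_{j=0}^K\eta_{j,\lfloor(t+\tau)/2^j\rfloor}.$$

This sequence is stationary, with variance $4(K+1)^3E\eta_{0,0}^2$.

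For $b\ge1$, let $\nu_b$ be the Fejér distribution, which has a density and has characteristic function $(1-|u|/b)_+$. Put $\rho_i=\lambda_i\nu_{\lambda_i/\lambda_1}$. Then

$$\psi_{\rho_1}(u)=\psi_{\rho_2}(u)=-\lambda_1|u|\qquad\text{for }|u|\le1. \tag{D.1}$$

Condition on $\tau$, and take real $c_0,\ldots,c_n$, with $c_t=0$ elsewhere. Let $c_{j,l}$ be the sum of $c_t$ over the block $\{t:\lfloor(t+\tau)/2^j\rfloor=l\}$. With $\theta_s=\sum_{t\ge s}c_t$, the conditional characteristic function of $Y$ at $c$ is

$$\prod_{j,l}\varphi\big(2(K+1)c_{j,l}\big)\ \exp\Big\{\sum_{s=1}^n\psi_{\rho_i}(\theta_s)\Big\}.$$

If the first product is nonzero, then every $|c_{j,l}|$ is at most $1/(2K+2)$. Each interval $\{s,\ldots,n\}$ is a disjoint union of blocks, with at most two from each level. Hence $|\theta_s|\le1$ for all $s$. By (D.1), the two characteristic functions agree everywhere. This proves (i).

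For (ii), put $q=2r+1$, $\lambda_1=\min\{1/2,1/(16\kappa q)\}$, and $\lambda_2=\max\{1,4/\kappa\}$. By (i), $E|D|$ is the same under both measures.

Suppose that $E|D|>n/(8q)$. Under $\rho_1$, reporting nothing has risk at most $n/(16q)$, so the assertion holds.

Otherwise, work under $\rho_2$, where $EN_t^2\le2\lambda_2^2$. By the Cauchy–Schwarz inequality, the expected number of jumps within distance $r$ of $D$ is at most

$$\{qE|D|\cdot2n\lambda_2^2\}^{1/2}\le n\lambda_2/2.$$

Thus $EL(D)\ge\kappa n\lambda_2/2\ge2n$, whereas reporting every position has loss $n$. ∎

### E Proof of Theorem 5

Assumption C implies Assumption B, so Lemma C.1, (C.1) and (C.2) apply. We first show that, for every Borel indicator $F$ of finitely many coordinates and every $\epsilon>0$, there is a $j$ with

$$\limsup_nE\|F-G_j\|^2\le10\epsilon. \tag{E.1}$$

Let $F$ depend on the coordinates $|k|\le K$. Call $t$ regular if $K<t\le n-K$ and $|\nabla m|\le1$ throughout its window. All but $o(n)$ positions are regular.

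At a regular position, subtract $m_t$ from the observations in the window. The background values are then independent location and scale transforms of the error density, with parameters in a fixed compact set. Such transforms are continuous in total variation. Differencing and adding independent jumps preserve this continuity. The laws of $(V_{t-K},\ldots,V_{t+K})$ at regular positions therefore have a finite $\epsilon$-net $P_1,\ldots,P_q$ in total variation, which serves for all $n$.

Approximate $F$ in $L^2(P_1+\cdots+P_q)$ by a compactly supported continuous function $F'$ with values in $[0,1]$, to squared error at most $\epsilon$. Then $E(F-F')^2\le2\epsilon$ at every regular position. Choose $G_j$ within $\sqrt\epsilon$ of $F'$ uniformly. The irregular positions contribute $o(1)$, and (E.1) follows.

Now let $F$ be the indicator that defines $D$, and put

$$H(w)=\prod_{|k|\le r}\{1-F(T^kw)\}.$$

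For all but boundedly many $t$, we have $I(\operatorname{dist}(t,D)>r)=H(W_t)$. By (C.1), $\|N-\widehat\gamma\|\le\sqrt\lambda+o_P(1)$. Hence, for each fixed $j$,

$$\frac{|\widehat L(D)-L(D)|}{\kappa n}\le|\langle N-\widehat\gamma,G_j\rangle|+\|N-\widehat\gamma\|\,\|H-G_j\|+o_P(1).$$

Apply (C.2) to the first term. Apply (E.1), with $H$ in place of $F$, to the second. Letting $\epsilon\to0$ proves (4.2).

For (4.3), put $\ell_j=\langle F_j,1\rangle+\kappa\langle N,H_j\rangle$. Averaging over the randomization in Step 3, and bounding the contribution of the $2r$ end positions, gives

$$EL(\widetilde S)/n=E\ell_{j^*}+o(1).$$

The function $H_j$ takes values in $[0,1]$ and has size at most $(2r+1)j$. By Lemma C.1 and Theorem 2, the criterion (4.1) equals $\ell_j+o_P(1)$, uniformly over $j\le\widehat A^{1/2}$. Thus $\ell_{j^*}\le\ell_j+o_P(1)$ for each fixed $j$. All the $\ell_j$ lie between zero and $1+\kappa\|N\|$, so uniform integrability gives $E\ell_{j^*}\le E\ell_j+o(1)$.

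Choose $j$ as in (E.1). Truncation cannot increase the distance to $F$. Since the norm is invariant under cyclic shifts,

$$\|H-H_j\|\le(2r+1)\|F-F_j\|\le(2r+1)\|F-G_j\|.$$

Therefore

$$E\ell_j\le EL(D)/n+\big\{1+\kappa(2r+1)\sqrt{\lambda+\lambda^2}\big\}\sqrt{10\epsilon}+o(1).$$

Letting $\epsilon\to0$ proves (4.3). ∎
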